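# On Enumerating Shortest Necessary Explanations with Linear Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The necessary reasons for a decision, also called contrastive explanations, are the prime implicates of its complete reason. For decision graphs and Sentential Decision Diagrams (SDDs), the complete reason is a monotone, ∨-decomposable NNF. Darwiche and Ji (2022) showed that the $M$ shortest necessary reasons of such an NNF can be computed in $O(M\cdot E)$ time, where $E$ is its number of edges. We show that the dependence on $E$ can be moved entirely into an additive term. If the shortest reasons have length $k$, a randomized algorithm lists them in time $O(kM)+2^{(\log E)^{O(1)}}$, where the first term is the time needed to write them down. After quasi-polynomial preprocessing, the algorithm has delay $O(k)$, and its space does not grow with $M$. The result extends to the models of every DNNF, with no assumption of determinism or structure. For reasons of small length, we also give an elementary deterministic algorithm with running time $O(k^3EM^{1-1/k})$.

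## Introduction

One way to explain a classifier's decision is to identify the features that must change for the decision to change. A minimal set of such features is a *contrastive explanation* (Ignatiev et al. 2020). Darwiche and Ji (2022) call these sets *necessary reasons* and identify them with the prime implicates of the *complete reason* for the decision (Darwiche and Hirth 2020). The shortest ones are of particular interest since their length measures the robustness of the decision (Ji and Darwiche 2026).

Consider a loan classifier with a ternary credit rating and three Boolean features: being employed ($y$), owning a home ($z$) and having a cosigner ($w$). A high rating ($x_1$) suffices for approval. A medium rating requires $y$ and $z$, and a low rating requires $y$ and $w$. The complete reason for approving the applicant $x_1,y,z,w$ is
$$(x_1\vee(y\wedge z))\wedge(x_1\vee(y\wedge w)).$$
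Its shortest necessary reasons are $\{x_1,y\}$, $\{x_1,z\}$ and $\{x_1,w\}$. The first is generated by both conjuncts. In a large complete reason, the same clause can be generated at many nodes, and this repetition is what makes enumeration expensive.

The complete reasons of SDDs, and of decision graphs with the weak test-once property, are monotone and ∨-decomposable. For any NNF with these two properties, Darwiche and Ji (2022, Proposition 14) compute the $M$ shortest implicates in $O(M\cdot E)$ time and $O(M\cdot N)$ space, where $E$ and $N$ count edges and nodes. Standard backtracking gives polynomial delay and space; see Audemard, Koriche, and Marquis (2020) for related results on counterfactual explanations. In the worst case, both methods traverse the whole NNF for each reason.

This cost can be avoided under additional assumptions. Amarilli et al. (2017) obtain delay linear in the size of each output for circuits that are structured and deterministic, so nothing is generated twice. Capelli and Strozecki (2021) remove the dependence on formula size for some classes of DNFs. The work closest to ours is that of Bringmann, Fischer, and Wang (2026), who enumerate projected trees with polynomial preprocessing and polylogarithmic delay, up to factors polynomial in the pattern size. They handle repetition, but their pattern fixes one tree along which the variables are split. A decision graph may test features in different orders on different paths, so it need not have such a tree.

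We make neither assumption. Our main result, Proposition 7, enumerates the shortest implicates of *every* monotone, ∨-decomposable NNF with delay $O(k)$, where $k$ is their length. This delay is optimal when each reason is written in full. The price is randomization and preprocessing that is quasi-polynomial in $E$. The exponent is large, so this result concerns asymptotic complexity and does not give a practical method. We complement it with a simple algorithm that has no such additive term and lowers the exponent of $M$ for every fixed $k$.

We first recast shortest implicates as models and give the simple algorithm. We then show how to list models that are arranged in a *grid*, and how to cover almost all models with grids. These two steps yield the main result. The appendix contains the proofs.

## Shortest Implicates as Models

An NNF is a circuit of ∧-nodes and ∨-nodes over literals. It is *∨-decomposable* if the children of each ∨-node share no variables, and it is a *DNNF* if this holds for each ∧-node. A *monotone* NNF mentions only one state of each variable, so we treat it as a Boolean circuit without negations. We assume that constants have been eliminated.

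We use Propositions 12 and 13 of Darwiche and Ji (2022). The length of a shortest implicate can be computed for all nodes of a monotone, ∨-decomposable NNF in linear time. Suppose each ∧-node keeps only the children for which this length is least, and nodes are split so they have two children. The shortest implicates of the original NNF are then obtained at the root of this *pruned* NNF by the rules
$$\begin{aligned}
\mathrm{snr}(x)&=\{\{x\}\},\\
\mathrm{snr}(\alpha\wedge\beta)&=\mathrm{snr}(\alpha)\cup\mathrm{snr}(\beta),\\
\mathrm{snr}(\alpha\vee\beta)&=\{\sigma\cup\sigma':\sigma\in\mathrm{snr}(\alpha),\ \sigma'\in\mathrm{snr}(\beta)\}.
\end{aligned}\tag{1}$$

Now exchange ∧ and ∨ in the pruned NNF. Conjoin each child of a resulting ∨-node with the negative literals of the variables that only its sibling mentions. We call the result the *dual* DNNF. It has size $O(E^2)$. By induction on (1), the sets of true variables in its models are exactly the shortest implicates.

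When we work with a DNNF $D$, we assume that internal nodes have two children, that children of an ∨-node mention the same variables, and that the root mentions all $n$ variables. These properties can be enforced in polynomial time. We let $s$ be any sufficiently large upper bound on the number of nodes, and let $1\le k\le n$ bound the number of true variables in a model. A model is written as the list of its true variables. For a term $\gamma$, we use $F(\gamma)$ for the set of models consistent with $\gamma$. A quantity is *polylogarithmic* if it is at most $(\log s)^{O(1)}$ and *quasi-polynomial* if it is at most $2^{(\log s)^{O(1)}}$. All hidden constants are absolute.

We need two known operations on DNNFs.

* **Backtracking.** One can list $B$ members of $F(\gamma)$, or all members if there are fewer, in time $(B+1)s^{O(1)}$. This holds because conditioning and satisfiability take linear time (Darwiche 2001).
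* **Estimation.** One can estimate $|F(\gamma)|$ within a factor $1+\theta$, with error probability $\delta$, in time polynomial in $s$, $1/\theta$ and $\log(1/\delta)$ (Meel and de Colnet 2024).

We always take $\delta=2^{-s^3}$. Propositions 4 and 5 assume that all estimates are accurate, and Proposition 6 accounts for the chance that one is not. Our machine is a RAM whose words can hold an address and which can draw uniform random integers.

## Computing Reasons of Small Length

The algorithm of Darwiche and Ji evaluates (1) in full at every node. Algorithm 1 keeps only a bounded number of clauses per node. This suffices to find all reasons containing a rarely used variable. Few variables are used often, and we branch on those.

> **Algorithm 1.** *Input:* a circuit for a family $\mathcal F$ of sets of size $k$.
>
> 1. If $k=1$, output the variables of the circuit and stop.
> 2. For $\tau=k,2k,4k,\ldots$, find for each variable $\tau+1$ members of $\mathcal F$ that contain it, or all of them if there are fewer. Call the variable *heavy* in the first case and *light* in the second. Leave the loop once the number $h$ of heavy variables satisfies $kh^{k-1}\le\tau$.
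> 3. Output each member of $\mathcal F$ that contains a light variable.
> 4. For each heavy variable $x$, consider the members that contain only heavy variables and whose first variable is $x$. If there are any, list them recursively with $x$ removed, and put $x$ back.

**Proposition 1.** *Let $\Delta$ be a monotone, ∨-decomposable NNF with $E$ edges and $M$ shortest implicates, each of length $k$. Algorithm 1 lists these implicates in time $O(k^3EM^{1-1/k})$.*

The bound $O(M\cdot E)$ charges one unit per operation on a clause. In that unit, our bound is $O(k^2EM^{1-1/k})$. For example, reasons of length two take $O(E\sqrt M)$ time. Deep et al. (2024) obtain bounds of this shape for acyclic conjunctive queries, also by separating heavy and light values.

Their lower-bound argument for star queries carries over. Fix $k\ge2$. For a graph with $r$ vertices, none isolated, consider
$$\bigwedge_w\ \bigvee_{j=1}^k\ \bigwedge_{v\text{ adjacent to }w}x_{j,v}.$$
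This NNF has $O(r^2)$ edges, and its shortest implicates are the $k$-tuples of vertices that have a common neighbor. A running time of $O(EM^{1-1/k-\eta}+M)$, with $0<\eta\le1/k$, would therefore detect $(k+1)$-cliques in time $O(r^{k+1-k\eta})$. The combinatorial clique hypothesis rules this out for algorithms that avoid fast matrix multiplication. We turn to algebraic methods next.

## Listing the Models in a Grid

Let $P$ be the least power of two with $P\ge5\log_2s$, and write $[P]=\{1,\ldots,P\}$. A set $I\subseteq[P]$ is *balanced* if $P/3\le|I|\le2P/3$. Its complement is $\bar I$, and $u_I$ denotes the restriction of a tuple $u$ to $I$.

**Proposition 2.** *There is an explicit integer $q$, with $P\le q\le P^{O(1)}$, for which the following holds over every commutative ring. Given tables $a_{i,I}$ on $[q]^I$ and $b_{i,I}$ on $[q]^{\bar I}$, the values*
$$c(u)=\sum_{i=1}^{s}\ \sum_{I\text{ balanced}}a_{i,I}(u_I)\,b_{i,I}(u_{\bar I}),\qquad u\in[q]^P,$$
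*can all be computed with $q^PP^{O(1)}$ ring operations and bookkeeping steps.*

The cost per value is polylogarithmic even though each value has at least $s$ summands. For a single set $I$, this is a thin matrix product, as studied by Brockett and Dobkin (1976) and Coppersmith (1982). The point here is to handle all sets $I$ at once. Our proof combines an identity of Schönhage (1981) with the interpolation behind fast subset convolution (Björklund et al. 2007).

**Definition 1.** *A 'grid' consists of a term $\gamma$ and $qP$ distinct variables $v_{l,j}$, for $l\in[P]$ and $j\in[q]$, all set by $\gamma$. For $u\in[q]^P$, the 'cell' $\gamma_u$ is the term obtained from $\gamma$ by flipping $v_{1,u_1},\ldots,v_{P,u_P}$.*

For a small illustration, take $P=q=2$ and $\gamma=\bar a\bar b\bar c\bar d$, with groups $\{a,b\}$ and $\{c,d\}$. The cells are $a\bar bc\bar d$, $a\bar b\bar cd$, $\bar abc\bar d$ and $\bar ab\bar cd$. A cell flips just one variable in each group. However a node splits the variables, each flip falls on one side of the split. This is what lets us apply Proposition 2 to an arbitrary DNNF.

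**Proposition 3.** *Suppose we are given a grid, an integer $B\ge1$, and some marked cells with at most $B$ models each and $m$ models in total. There is a randomized procedure with running time*
$$q^P\big(B\log^{O(1)}(sB)+s^{O(1)}\big)+O(km)$$
*that either reports failure or lists, without repetition, models of the marked cells. It returns the complete list with probability at least $1/2$, and an incomplete list with probability at most $s^{-10k}$.*

The procedure hashes the models of each cell into $2B$ buckets, as in output-sensitive matrix multiplication (Abboud et al. 2024). It recovers each model as a pair of pointers, by subsampling witnesses as in Seidel (1995). A model is written out only after its copies have been discarded, which is why $k$ multiplies only the last term.

## Covering the Models with Grids

Proposition 3 is efficient when the cells have similar numbers of models. We find such grids by conditioning on random variables. Either these variables are nearly independent, which yields good grids, or conditioning on them reveals information about other variables. This alternative is the idea behind correlation rounding (Montanari 2008; Raghavendra and Tan 2012). The next quantity records progress in both cases.

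**Definition 2.** *Let $x$ be uniform on $F(\gamma)$, and let $\Phi(\gamma)=\sum_vH(x_v)$ be the sum of the entropies of its variables, in nats. The 'potential' of $\gamma$ is $\Psi(\gamma)=|F(\gamma)|\sqrt{\Phi(\gamma)}$. It is zero if $F(\gamma)$ is empty.*

By subadditivity of entropy, $\ln|F(\gamma)|\le\Phi(\gamma)\le s$.

**Proposition 4.** *There are polylogarithmic numbers $K$ and $w$, and a randomized quasi-polynomial procedure, with the following behavior on a term $\gamma$ that has a model. The procedure either correctly declares that $|F(\gamma)|\le e^K$, or splits $\gamma$ into at most $(s+1)^w$ mutually exclusive and exhaustive extensions and marks some of them. In the second case:*

*(a) The marked terms are cells of grids $G$, which come with integers $B_G\ge1$. Each marked cell of $G$ has at most $B_G$ models, and $\sum_Gq^PB_G\le32|F(\gamma)|+(s+1)^w$.*

*(b) The expected total potential of the unmarked terms is at most $(1-1/K)\Psi(\gamma)$.*

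Algorithm 2 repeats this step until so few models remain that backtracking is affordable. The constant $c$ is such that backtracking takes time $(B+1)s^c$.

> **Algorithm 2.** *Input:* a term $\gamma$. *Output:* $F(\gamma)$.
>
> 1. Let $\gamma$ be the only active term.
> 2. For $R=\lceil K(c+1)\ln s\rceil$ rounds, remove each active term and, if it has a model, apply Proposition 4 to it.
>    * If it is declared small, list its models by backtracking.
>    * Otherwise, apply Proposition 3 to each of its grids, repeating after a reported failure. Its unmarked extensions are active in the next round.
> 3. List the models of the remaining active terms by backtracking.

**Proposition 5.** *There is a quasi-polynomial $Q$ such that Algorithm 2, on a term with $m$ models, takes expected time $O(km)+m\log^{O(1)}(s+m)+Q$. It lists every model exactly once, unless some call to Proposition 3 returns an incomplete list.*

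## Computing Shortest Reasons with Linear Delay

We apply Algorithm 2 to blocks of quasi-polynomially many models, so the factor $\log^{O(1)}(s+m)$ stays polylogarithmic. If $k$ exceeds this factor, the factor is absorbed in $O(k)$. If it does not, there are only quasi-polynomially many models and we can list them in advance. A queue then converts total time into delay, as in the reduction of Bringmann, Fischer, and Wang (2026).

**Proposition 6.** *Let $D$ be a DNNF with at most $s$ nodes whose models have at most $k$ true variables. There is a randomized algorithm which, with probability at least $1-1/s$, outputs every model exactly once, with worst-case delay $O(k)$ and with preprocessing time and space $2^{(\log s)^{O(1)}}$.*

The probability refers to the entire run, however many models there are. Our main result follows.

**Proposition 7.** *Let $\Delta$ be a monotone, ∨-decomposable NNF with $E$ edges and $M$ shortest implicates, each of length $k$. There is a randomized algorithm which, with probability at least $1-1/E$, outputs each shortest implicate exactly once, with worst-case delay $O(k)$ and with preprocessing time and space $2^{(\log E)^{O(1)}}$. Its total time is then*
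$$O(kM)+2^{(\log E)^{O(1)}}.$$

This covers the shortest necessary reasons of multi-class decision graphs with nominal and numeric features, using the closed forms of Darwiche and Ji (2022). Running the algorithm alongside theirs and Algorithm 1 attains the least of the three total times, so the output polynomial guarantee is retained.

We also obtain the delay of Amarilli et al. (2017) for all DNNFs, with quasi-polynomial preprocessing in place of their linear preprocessing.

**Corollary 1.** *After quasi-polynomial preprocessing, and with probability at least $1-1/s$, the models of any DNNF with at most $s$ nodes can be enumerated in order of increasing number of true variables. The delay before a model with $j$ true variables is $O(j+1)$.*

One cannot obtain this corollary by making the DNNF deterministic during preprocessing, since that can require exponential size (Bova et al. 2016).

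## Conclusion

We showed that the cost of each further shortest necessary reason need not depend on the size of the complete reason. After quasi-polynomial preprocessing, it is proportional to the length of the reason, for every monotone, ∨-decomposable NNF. We also gave an elementary algorithm that improves the $O(M\cdot E)$ bound by a factor of $M^{1/k}$ for each fixed length $k$. We do not know whether delay $O(k)$ is possible with polynomial preprocessing, or without randomization.

## Appendix: Proofs

### Proof of Proposition 1

By (1), the pruned NNF is a circuit of $O(E)$ binary unions and products, where the factors of a product share no variables. We use one leaf per variable and also allow leaves with family $\{\emptyset\}$. Every node $\alpha$ has a nonempty family $\mathcal F(\alpha)$. Sets are stored in sorted order.

*Step 2.* Define the context of the root to be $\{\emptyset\}$. The context of any other node $\alpha$ is a union with one part per parent. A union parent contributes its own context. A product parent contributes the product of its context with the family of the sibling of $\alpha$. By downward induction, a set in the context of $\alpha$ avoids the variables below $\alpha$ and completes every member of $\mathcal F(\alpha)$ to a member of $\mathcal F$. Conversely, if $x\in\sigma\in\mathcal F$, following a derivation of $\sigma$ down to leaf $x$ shows that $\sigma\setminus\{x\}$ is in the context of that leaf.

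We compute families upward and contexts downward, keeping $\tau+1$ distinct sets per node, or all sets if there are fewer. This invariant is preserved by unions and by products of nonempty families on disjoint variables. Duplicates are removed in linear time by bucketing on successive positions, with one reusable array of buckets. One value of $\tau$ thus costs $O(kE\tau)$. Step 3 costs no more if each set is output at its first light variable.

*Step 4.* For a heavy variable $x$, delete the leaves of light variables and of variables preceding $x$. Then delete nodes that become empty or unreachable, and skip $x$ if its leaf disappears. At each union above $x$, keep only children that are above or equal to $x$. Finally, replace leaf $x$ by $\{\emptyset\}$. By upward induction, each node above $x$ now computes those of its sets that contained $x$, with $x$ removed. This takes $O(E)$ time and does not enlarge the circuit.

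*Running time.* Let $k\ge2$ and $\tau^\star=kM^{1-1/k}$. We always have $h\le kM/\tau$. If $\tau\ge\tau^\star$, then $h\le M^{1/k}$ and the loop stops. If it stops earlier, then $kh^{k-1}\le\tau^\star$, which again gives $h\le M^{1/k}$. The final $\tau$ is at most $2\tau^\star$, so the work outside recursive calls is $O(k^2EM^{1-1/k})$.

The recursive calls have disjoint outputs, say $M_1,M_2,\ldots$ sets, and there are at most $h$ calls. By concavity,
$$\sum_jM_j^{1-1/(k-1)}\le h^{1/(k-1)}M^{1-1/(k-1)}\le M^{1-1/k}.$$
The case $k=1$ costs $O(E)$, so induction on $k$ gives $O(k^3EM^{1-1/k})$. Restoring the removed variables costs $O(kM)$ in total. This is within the bound since $M^{1/k}\le n=O(E)$. ∎

### Proof of Proposition 2

Let $\varepsilon$ be an indeterminate, and write $O(\varepsilon)$ for terms with positive powers of $\varepsilon$. A *scheme of length $\rho$* for a bilinear map $\varphi$ is a triple of matrices over $\mathbb Z[\varepsilon,\varepsilon^{-1}]$ with
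$$W(Ua\circ U'b)=\varphi(a,b)+O(\varepsilon),$$
where $\circ$ is the entrywise product of vectors of length $\rho$. We call $U,U'$ the encoders and $W$ the decoder. The Kronecker product of schemes is a scheme for the tensor product of their maps.

*Schönhage's identity.* Consider the map with outputs $c_{xy}=a_xb_y$, for $x,y\in[3]$, and $c_*=\alpha_1\beta_1+\alpha_2\beta_2$. Put
$$Y=\begin{pmatrix}\alpha_1&0&0\\0&\alpha_2&0\\-\alpha_1&-\alpha_2&0\end{pmatrix},\qquad
Y'=\begin{pmatrix}\beta_1&0&-\beta_1\\0&\beta_2&-\beta_2\\0&0&0\end{pmatrix}.$$
Form the ten products $p_{xy}=(a_x+\varepsilon Y_{xy})(b_y+\varepsilon Y'_{xy})$ and $p_*=(\sum_xa_x)(\sum_yb_y)$. The columns of $Y$ and the rows of $Y'$ sum to zero. Hence
$$p_{xy}=c_{xy}+O(\varepsilon),\qquad\varepsilon^{-2}\Big(\sum_{x,y}p_{xy}-p_*\Big)=c_*.$$
This decoder has an inverse over $\mathbb Z[\varepsilon]$. Exchanging $p_{xy}$ with $p_{yx}$ gives a scheme with the *same decoder* for the transposed map, where $c_{xy}=a_yb_x$.

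*Tiling.* Let $d$ be least with $0.9^d\le1/P$, and let $r=9^d=P^{O(1)}$. The $d$-th tensor power of the map consists of independent matrix products, one for each set $S\subseteq[d]$ of positions carrying $*$. The product for $S$ has inner dimension $2^{|S|}$ and a square output of side $3^{d-|S|}$. The squares with $S\ne\emptyset$ have inner dimension at least two and total area $10^d-9^d$.

Take $\lceil r^2/(10^d-9^d)\rceil$ copies of this power. Place their squares with $S\neq\emptyset$ at aligned positions of an $r\times r$ array, largest first, until the array is covered. This succeeds because their total area is at least $r^2$ and each side divides $r$ and all earlier sides. The number of products is
$$\rho\le\frac{r^2}{1-0.9^d}+10^d\le r^2(1+3/P).$$
Let $W$ be the resulting $r^2\times\rho$ decoder. Its powers of $\varepsilon$ are at least $-2d$, and it has a right inverse over $\mathbb Z[\varepsilon]$. Each of the following four maps, with outputs indexed by $x,y\in[r]$, has a scheme with decoder $W$ and encoders over $\mathbb Z[\varepsilon]$:
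$$a(x,y)\,b,\qquad\sum_{j=1}^2a_j(x)b_j(y),\qquad\sum_{j=1}^2a_j(y)b_j(x),\qquad a\,b(x,y).\tag{2}$$
For the second map, give each square the inputs for its rows and columns, padded with zeros. For the third, do the same with the transposed scheme. For the first and fourth, encode the array by the right inverse of $W$ and repeat the scalar $\rho$ times.

*Adding the four maps.* Let $q=Pr$. Let $\varphi$ be the sum of the four maps in (2), on separate inputs, with $x$ and $y$ now ranging over $[q]=[P]\times[r]$. Call their first components $\xi$ and $\zeta$. For fixed $\xi,\zeta$, the outputs of $\varphi$ equal $Wg(\xi,\zeta)$ up to $O(\varepsilon)$, where each of the $\rho$ entries of $g$ has the form
$$A(\xi,\zeta)A'(0,0)+A(\xi,0)A'(0,\zeta)+A(0,\zeta)A'(\xi,0)+A(0,0)A'(\xi,\zeta).\tag{3}$$
Here the four summands come from the four maps. The factors are encoded inputs, and an argument $0$ marks a coordinate on which the factor does not depend.

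Expression (3) is the tensor square of the map with outputs $a(\xi)b(0)+a(0)b(\xi)$, for $\xi\in[P]$. This map has a scheme of length $P+1$ in an indeterminate $\delta$, given by
$$\delta^{-1}\big[(a(0)+\delta a(\xi))(b(0)+\delta b(\xi))-a(0)b(0)\big].$$
Use its square for each entry of $g$, with $\delta=\varepsilon^{2d+1}$. The errors are multiples of $\varepsilon^{2d+1}$, so they remain $O(\varepsilon)$ after $W$ is applied. Thus $\varphi$ has a scheme of length $(P+1)^2\rho\le q^2e^{5/P}$. Each of its two inputs has $q^2+4q+1\le q^2e^{5/P}$ entries.

*Taking a power.* Fix a perfect matching of $[P]$ and take the tensor product of one copy of $\varphi$ per pair. Choosing one of the four maps for every pair amounts to choosing the set $I$ of coordinates on which the first factor depends. If $I$ splits $t(I)$ pairs, this product therefore computes
$$\sum_{I\subseteq[P]}\ \sum_{i=1}^{2^{t(I)}}a_{i,I}(u_I)b_{i,I}(u_{\bar I})$$
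for arbitrary tables. Apply the Kronecker powers of the encoders and decoder one factor at a time. Every intermediate vector has at most $e^{5/2}q^P$ entries. Each entry is a Laurent polynomial with exponents of magnitude $O(dP)$ and is computed from $q^{O(1)}=P^{O(1)}$ earlier entries. The total cost is $q^PP^{O(1)}$, and the constant coefficients of the outputs are the exact values.

Finally, identify $[P]$ with $\mathbb F_2^{\log_2P}$. The $P-1$ matchings $l\leftrightarrow l+t$, for $t\ne0$, partition all pairs. A balanced $I$ splits at least $2P^2/9$ pairs, so it splits more than $P/5\ge\log_2s$ pairs in some matching. Assign each balanced $I$ to one such matching. Run the computation once per matching, with all unassigned tables set to zero, and add the results. ∎

The next lemma is a form of the rectangle covers of Bova et al. (2016).

**Lemma 1.** *For each node $\alpha$ of $D$, one can construct in polynomial time a DNNF $\alpha^c$, over the variables not mentioned by $\alpha$, such that $\alpha\wedge\alpha^c\models D$. For every model $x$ of $D$ and every set of $P$ variables, some node $\alpha$ satisfies $x\models\alpha\wedge\alpha^c$ and mentions between $P/3$ and $2P/3$ of these variables.*

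### Proof of Lemma 1

For the root, let $\alpha^c=\top$. Otherwise, let $\alpha^c$ be a disjunction with one disjunct per parent $\beta$. The disjunct is $\beta^c$ if $\beta$ is an ∨-node, and $\beta^c\wedge\alpha'$ if $\beta=\alpha\wedge\alpha'$. Decomposability and the implication follow by downward induction.

Given $x$, walk down from the root. At an ∨-node, move to a child satisfied by $x$. At an ∧-node, move to a child mentioning at least as many of the given variables as its sibling. Every visited node satisfies $x\models\alpha\wedge\alpha^c$. The number of given variables mentioned starts at $P$, ends at most at one, and falls by at most half in each step. The first node where it is at most $2P/3$ is as required. ∎

### Proof of Proposition 3

*Witnesses.* For each node $\alpha$ and balanced set $I$, we build two kinds of lists by backtracking.

* The list $A_{\alpha,I}(u_I)$ is empty unless $\alpha$ mentions $v_{l,u_l}$ for all $l\in I$. Otherwise, it holds the models of $\alpha$ that agree with $\gamma$ after these variables are flipped, truncated to $B$ entries.
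* The list $A'_{\alpha,I}(u_{\bar I})$ is defined in the same way from $\alpha^c$ and $\bar I$.

The number of lists, and the number of entries, are each at most $2s2^Pq^{2P/3}B$. Since $q\ge P\ge5\log_2s$, the ratio $q^{P/3}/2^P$ is superpolynomial in $s$. We can therefore spend $s^{O(1)}$ time on each list and entry within a total of $O(q^PB)$. Give every entry a serial number.

A *witness* in cell $u$ is a triple $(\alpha,a,b)$ with $a\in A_{\alpha,I}(u_I)$ and $b\in A'_{\alpha,I}(u_{\bar I})$ for some balanced $I$. The set $I$ is determined by $\alpha$ and $u$, and the joint assignment $ab$ belongs to $F(\gamma_u)$. In a marked cell, if both lists are nonempty, then neither has lost an entry to truncation, as otherwise the cell would have more than $B$ models. Apply Lemma 1 to the variables $v_{1,u_1},\ldots,v_{P,u_P}$. It shows that each model $x$ of a marked cell has a witness. Its witnesses use distinct nodes, so their number $\omega(x)$ is between $1$ and $s$.

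*Recovering witnesses.* Choose independent uniform values $h_v\in\mathbb Z_{2B}$, and let $h(x)$ be their sum over the true variables of $x$. For each level $j=0,\ldots,\lceil\log_2s\rceil+1$, keep each node independently with probability $2^{-j}$. Apply Proposition 2, indexing its tables by nodes. For a kept node, use the entries
$$\sum_{a\in A_{\alpha,I}(u_I)}z^{h(a)}\qquad\text{and}\qquad\sum_{b\in A'_{\alpha,I}(u_{\bar I})}z^{h(b)},$$
taken modulo $z^{2B}-1$. Use zero for the other nodes. The coefficient of $z^t$ in $c(u)$ counts the kept witnesses of cell $u$ in bucket $t$, meaning those with $h(ab)=t$.

Two more applications, with serial numbers as coefficients on one side, give the sums of the serial numbers of $a$ and of $b$ over these witnesses. All these integers have $\log^{O(1)}(sB)$ bits, so we compute modulo a power of two that exceeds them. With fast multiplication, a ring operation costs $B\log^{O(1)}(sB)$.

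Whenever a bucket of a marked cell has count one, the two sums point to $a$ and $b$. We then create a *record* containing these pointers and the count of the same bucket at level $0$. This count is at least $\omega(ab)$. Call the record *exact* if equality holds.

Fix a model $x$ of a marked cell. Another model shares its bucket with probability $1/(2B)$, so $x$ is alone in its bucket with probability at least $1/2$. At the level with $2\omega(x)\le2^j<4\omega(x)$, exactly one witness of $x$ is kept with probability
$$\omega(x)2^{-j}(1-2^{-j})^{\omega(x)-1}\ge1/8.$$
Hence $x$ obtains an exact record with probability at least $1/16$. Repeat the experiment $\lceil16\ln(4q^PB)\rceil$ times. With probability at least $3/4$, every model of a marked cell obtains an exact record.

*Removing copies.* Give each variable a uniform integer weight between $1$ and $4(q^PB)^2$. The *signature* of a record is the total weight of its true variables, obtained by adding precomputed totals for $a$ and $b$. Sort the records by signature and keep one with the least count for each signature. This takes $\log^{O(1)}(sB)$ time per record. Equal models have equal signatures, so at most $m$ records remain, and they represent distinct models. With probability at least $7/8$, distinct models have distinct signatures. Thus, with probability at least $1/2$, we retain one exact record for every model.

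*Testing completeness.* Write $y^x$ for the product of indeterminates $y_v$ over the true variables of $x$. Take a prime between $s^2$ and $2s^2$. At $10k$ independent uniform points modulo this prime, test the identity
$$\sum_{\text{retained records}}\text{count}\cdot y^ay^b
=\sum_{u\text{ marked}}\ \sum_{\alpha,I}\Big(\sum_{a\in A_{\alpha,I}(u_I)}y^a\Big)\Big(\sum_{b\in A'_{\alpha,I}(u_{\bar I})}y^b\Big).$$
We first evaluate every list entry and list sum at these points. The left side then costs $O(k)$ per retained record. The right side costs $s^{O(1)}$ per cell, since only one $I$ matters for each $\alpha$. If all tests pass, we write out the retained models in $O(km)$ time. Otherwise we report failure.

The right side equals $\sum_x\omega(x)y^x$, so a complete set of exact records passes. If a model is missing, its monomial has a nonzero coefficient on the right only. The difference is then a nonzero polynomial of degree at most $s$. By the Schwartz–Zippel lemma, it vanishes at all the points with probability at most $s^{-10k}$. ∎

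### Proof of Proposition 4

Let $F=F(\gamma)$ and $\Phi=\Phi(\gamma)$, and let $x$ be uniform on $F$. We also write $H(t)$ for the entropy of a bit with mean $t$. Set
$$\lambda=1600Pq,\qquad\theta=1/\lambda,\qquad w=200P\lambda.$$

*Choosing a class of variables.* For each variable $v$, estimate the probabilities of its two values within a factor $1+\theta$. Let $e_v$ be a value with the smaller estimate, and let $p_v=\Pr[x_v=e_v]$. Round this estimate down to a power $\hat p_v$ of $1+\theta$, leaving zero unchanged. Then $\hat p_v\le2/3$ and $|p_v-\hat p_v|\le3\theta\hat p_v$.

We use the bound $H(t)\le t\ln(e/t)$. The variables with $\hat p_v<s^{-2}$ contribute at most $1$ to $\Phi$. Each other variable contributes $O(\hat p_v\log s)$, and these variables fall into $O(\lambda\log s)$ classes according to $\hat p_v$. Choose a class $C$, with common value $p$, that maximizes $p|C|$. Take $p|C|=0$ if there is no class. For a fixed $J=O(\lambda\log^2s)$,
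$$\Phi\le1+Jp|C|.\tag{4}$$
Set $K=800P\lambda(J+1)$. If $p|C|<4P\lambda$, then $\ln|F|\le\Phi\le K$ and we declare $F$ small. Assume from now on that $p|C|\ge4P\lambda$.

*Splitting.* Let $g=\lceil\lambda/p\rceil$ and $z=Pg$. Then $pz\le2P\lambda$ and $z\le|C|/2$. Choose a uniform sequence $Z=(v_1,\ldots,v_z)$ of distinct variables of $C$. None of them is set by $\gamma$, since $0<p_v<1$ on $C$. Let the bit $y_t$ indicate that $x_{v_t}=e_{v_t}$.

Read $y_1,y_2,\ldots$ in order, stopping after the $w$-th one or after $y_z$. The leaves of this decision tree are the extensions of $\gamma$. A leaf is determined by the positions of its ones, so there are at most $(s+1)^w$ leaves. Let $\mu$ be the distribution that $x$ induces on them for the given $Z$. Let $\nu$ be their distribution when the bits are independent with mean $p$.

*Forming grids.* Divide the positions into $P$ groups of size $g$. Within a group, a *star of weight $j$* consists of $q$ strings with $j$ ones, each obtained from a common center by changing one zero to a one. For each $1\le j\le\min(w-1,5g/6)$, greedily choose a maximal collection of disjoint stars of weight $j$.

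By maximality, each string of weight $j-1$ lies below fewer than $q$ uncovered strings of weight $j$. Each uncovered string lies above $j$ strings of weight $j-1$. The uncovered fraction is therefore at most
$$\frac{q\binom g{j-1}}{j\binom gj}=\frac q{g-j+1}\le\frac{6q}\lambda.$$

Choosing one star per group, with total weight below $w$, gives a grid. Its term is $\gamma$ together with the values specified by the centers. Its cells are leaves, all with the same probability $\nu_G$ under $\nu$. Different grids have disjoint cells.

Under $\nu$, a group has weight zero with probability at most $e^{-\lambda}\le1/\lambda$. By Chebyshev's inequality, its weight exceeds $5g/6$ with probability at most $9/g\le9/\lambda$. By Markov's inequality, the total weight reaches $w$ with probability at most $pz/w\le0.01$. Hence
$$\nu(\text{leaves that are not cells})\le0.01+P(6q+10)/\lambda\le0.02.\tag{5}$$

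*Marking.* Let $\tilde m$ estimate $|F|$ within a factor two, and set $B_G=\lceil16\nu_G\tilde m\rceil$. Estimate the number of models in each cell within a factor two, and mark the cell if the estimate is at most $B_G/2$. A marked cell has at most $B_G$ models. Since $\sum_Gq^P\nu_G\le1$, part (a) follows. All steps so far take quasi-polynomial time.

Every cell with $\mu\le2\nu$ is marked, since its estimate is at most $4\nu_G|F|\le8\nu_G\tilde m$. Let $\mathrm{TV}$ be the total variation distance between $\mu$ and $\nu$. The leaves with $\mu>2\nu$ have $\mu$-probability at most $2\,\mathrm{TV}$. Together with (5), this gives
$$\mu(\text{unmarked leaves})\le0.02+3\,\mathrm{TV}.\tag{6}$$

*Divergence and entropy.* Expectations now range over both $Z$ and $x$. Let $\ell$ be the leaf reached, and put $r_v=\Pr[x_v=e_v\mid Z,\ell]$. The loss of entropy is
$$\eta=\Phi-\mathbb E\,\Phi(\ell)=\sum_v\big(H(p_v)-\mathbb E\,H(r_v)\big),$$
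and each summand is nonnegative.

Let $f(t)$ be the Kullback–Leibler divergence of a bit with mean $t$ from a bit with mean $p$. It is convex and nonnegative, and $f+H$ is affine. Also, $f(t)\le(t-p)^2/(p(1-p))$, so $f(p_v)\le27\theta^2p$ for $v\in C$. Since $\mathbb E\,r_v=p_v$, we get
$$\sum_{v\in C}\mathbb E\,f(r_v)\le27\theta^2p|C|+\eta.\tag{7}$$

Let $r_{v,t}$ be the probability that $x_v=e_v$, given $v_1,\ldots,v_{t-1}$ and those of their bits that were read. Given this information, the rest of $Z$ is independent of $x$, and $v_t$ is uniform on at least $|C|/2$ variables of $C$. Moreover, $r_{v,t}$ is a conditional expectation of $r_v$. The chain rule for divergence, followed by Jensen's inequality, gives
$$\mathbb E\,\mathrm{KL}(\mu\|\nu)\le\sum_{t=1}^z\mathbb E\,f(r_{v_t,t})
\le\frac2{|C|}\sum_{t=1}^z\sum_{v\in C}\mathbb E\,f(r_{v,t})
\le\frac{2z}{|C|}\sum_{v\in C}\mathbb E\,f(r_v).$$
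The first step is an inequality because we have added nonnegative terms for unread bits. By (7), $pz\le2P\lambda$ and $q\ge8$,
$$\mathbb E\,\mathrm{KL}(\mu\|\nu)\le\frac{108P}\lambda+\frac{4P\lambda\,\eta}{p|C|}\le0.01+\frac{4P\lambda\,\eta}{p|C|}.\tag{8}$$

*The potential.* By the Cauchy–Schwarz inequality, the expected total potential of the unmarked leaves is at most
$$|F|\sqrt{\Pr[\ell\text{ is unmarked}]\cdot(\Phi-\eta)}.\tag{9}$$
Suppose $\eta\le p|C|/(400P\lambda)$. Then (8) is at most $0.02$, and Pinsker's inequality gives $\mathbb E\,\mathrm{TV}\le0.1$. By (6), expression (9) is at most $\sqrt{0.32}\,\Psi(\gamma)$.

Otherwise, (4) and $p|C|\ge1$ give $\eta\ge\Phi/(400P\lambda(J+1))=2\Phi/K$. Then (9) is at most $\sqrt{1-2/K}\,\Psi(\gamma)$. Both bounds are at most $(1-1/K)\Psi(\gamma)$, which proves (b). ∎

### Proof of Proposition 5

At most $2(s+1)^{wR}$ terms are generated, which is quasi-polynomial. So is the total cost of splitting them and of listing those declared small. The terms whose models are listed partition $F(\gamma)$, which gives correctness.

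The active terms of a round are mutually exclusive. By Proposition 4(a), the sum of $q^PB_G$ over all rounds is at most $32Rm$ plus a quasi-polynomial term. Each grid needs at most two attempts in expectation, and each model lies in at most one marked cell during the whole run. By Proposition 3, the grids take expected time $O(km)+m\log^{O(1)}(s+m)$ plus a quasi-polynomial term. Here we use $m\le2^s$ to absorb logarithmic factors into the last term.

By Proposition 4(b), the terms left after $R$ rounds have expected total potential at most $e^{-R/K}m\sqrt s\le ms^{-c}$. A term with at least two models has $\Phi\ge\ln2$, so every term $\gamma'$ satisfies $|F(\gamma')|\le1+2\Psi(\gamma')$. The final backtracking therefore takes expected time $O(m)$ plus a quasi-polynomial term. ∎

### Proof of Proposition 6

We first analyze an idealized run in which any inaccurate estimate is replaced by the exact value. Take $Q$ to be an integer that also exceeds the polynomial costs below. Set
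$$T=(2n+1)Q,\qquad L=4s(2n+1)T.$$
Choose a polylogarithmic $k_0$ that exceeds both $\log_2L$ and the factor $\log^{O(1)}(s+4T)$ from Proposition 5. If $k<k_0$, there are at most $(n+1)^{k_0}$ models, and we list them by backtracking during preprocessing. Assume now that $k\ge k_0$.

*Blocks.* Branch on the variables in a fixed order, depth first, estimating the number of models of each term within a factor two. Split the term if its estimate exceeds $2T$, and call it a *block* otherwise. A split term has more than $T$ models and a block has at most $4T$. Finding the next block takes polynomial time.

Any $2n+1$ consecutive blocks contain more than $T$ models. Indeed, an interval of leaves in a binary tree of depth at most $n$ is the union of the leaf sets of at most $2n$ subtrees. One of these subtrees has at least two leaves, so its root was split.

For a block with estimate $\tilde m$, Proposition 5 bounds the expected time of Algorithm 2 by $O(k\tilde m+Q)$. Run it with a time limit $\tau$ equal to twice this bound, and restart whenever the limit is reached. Each attempt finishes with probability at least $1/2$. All limits are at most some $\tau_{\max}=O(kT)$.

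*Epochs.* An *epoch* processes the next $s(2n+1)$ blocks, or all remaining blocks if there are fewer. Its number $m$ of models is at most $L$, and exceeds $sT$ unless it is the last epoch.

Condition on the blocks and their estimates. The numbers of attempts $g_i$ for the blocks are independent. For $0\le a\le1/4$, they satisfy $\mathbb E\,e^{ag_i}\le e^a/(2-e^a)\le e^{4a}$. Taking $a=\tau_i/(4\tau_{\max})$ for block $i$, Markov's inequality gives
$$\Pr\Big[\sum_i\tau_ig_i\ge4\sum_i\tau_i+8s\tau_{\max}\Big]\le e^{-2s}.$$
We have $\sum_i\tau_i=O(km+sT)$, and there are at most $2^s$ epochs. Except with probability $(2/e^2)^s$, every epoch therefore takes time $O(k(m+sT))$. In this event, there is a constant $c_1$ such that the last epoch takes at most $c_1kL$ steps and every other epoch takes at most $c_1km$ steps.

*Delay and space.* Each epoch appends its models to a queue. During preprocessing, run epochs until the queue holds at least $L$ models or no blocks remain. Afterwards, output one model after every $c_1k$ steps of computation. Start a new epoch whenever none is running and the queue is down to $L$ models.

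An epoch other than the last adds $m\le L$ models while at most $m$ are removed, so it leaves at least $L$ in the queue. At most $L$ are removed during the last epoch. A model is thus always available when one is due, and the delay is $O(k)$. The queue holds at most $2L$ models and the workspace is reused between attempts. Preprocessing time and space are therefore quasi-polynomial.

*Errors.* There are at most $(n+1)^k$ models, and $L\le2^k$. When the time bounds above hold, all epochs together take at most $s^{4k}$ steps. The probability that one of the first $s^{4k}$ calls to Proposition 3 returns an incomplete list is at most $s^{-6k}$. The probability that one of the first $s^{4k}$ estimates is inaccurate is at most $s^{4s}2^{-s^3}$, and otherwise the real run equals the idealized one. For large $s$, the three error probabilities sum to less than $1/s$. ∎

### Proof of Proposition 7

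Prune $\Delta$ and construct its dual DNNF. It has $O(E^2)$ nodes, and its models, written as lists of true variables, are the shortest implicates of $\Delta$. Apply Proposition 6 with a node bound $s\ge E$ that is polynomial in $E$. ∎

### Proof of Corollary 1

For each node $\alpha$ and each $0\le j\le n$, construct a node $\alpha_j$ for its models with exactly $j$ true variables. Use $(\alpha\vee\beta)_j=\alpha_j\vee\beta_j$ and $(\alpha\wedge\beta)_j=\bigvee_i(\alpha_i\wedge\beta_{j-i})$. This gives DNNFs $D_0,\ldots,D_n$ of polynomial size. Discard the unsatisfiable ones, and note that $D_0$ has at most one model.

Preprocess each other $D_j$ by Proposition 6, with $k=j$ and a polynomial node bound of at least $sn$. Then enumerate their models in increasing order of $j$. The total error probability is at most $n/(sn)=1/s$. ∎
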